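# When Can a Drifting Minimum Be Tracked Under Unknown but Bounded Disturbances?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor follows a minimum that drifts with bounded speed in $\mathbb R^d$, $d\ge2$, using function values corrupted by arbitrary noise. We determine when the mean square error can be kept bounded. We consider functions whose slope at distance $r$ from the minimum is comparable to a regular profile $g(r)$. For $g(r)\propto r^{\alpha-1}$ at large $r$, a sufficiently slow drift can be tracked if and only if $\alpha\ge\alpha_c$. Here $\alpha_c=-1/2$ for a sensor of unlimited speed. For a sensor of finite speed, $\alpha_c=0$ under bounded noise, and $\alpha_c=1/2$ under noise with bounded increments. Below the threshold every algorithm fails, even if it knows the function. At and above it, one SPSA-type algorithm with a self-tuning search radius succeeds without knowing $g$. For nondecreasing $g$ and slow drift, its error is minimax in order in each fixed dimension. It follows that a localized peak cannot be tracked with bounded error, however slowly it drifts, and that a vehicle can track under white noise some minima that it cannot track under bounded noise.**

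***Index Terms*—Arbitrary noise, lower bounds, source seeking, SPSA, tracking, unknown but bounded disturbances.**

## I. Introduction

Minimization from noisy function values goes back to Kiefer and Wolfowitz [1]. Spall's simultaneous perturbation stochastic approximation (SPSA) [2] replaces their coordinate differences by one difference along a random direction, and Polyak and Tsybakov [3] found the optimal orders of accuracy of such methods. A random direction is also uncorrelated with any noise that cannot anticipate it. For this reason, stationary strongly convex problems can be solved under arbitrary bounded noise at essentially the same rates as under white noise [4], [5].

Granichin and Amelina [7], continuing [6], extended this approach to a drifting minimum. They proved that SPSA with a constant step-size has a finite asymptotic mean square error under unknown but bounded noise. Other tracking bounds for stochastic approximation are given in [8]–[10], and minimax results for nonstationary convex and affine problems in [11], [12]. These works rely on convexity or on a restoring force that grows with the distance to the solution. In particular, [7] requires at least quadratic growth of the function and lets the measurement point jump freely.

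The aircraft application in [7] has neither property. An unmanned air vehicle (UAV) follows the center of a thermal updraft, whose signal fades with distance, and it must fly to each point that it measures. Source seeking algorithms for vehicles are known [13], [14], but they provide sufficient conditions. This leaves a basic question: *for which functions, sensors and disturbances does a finite tracking bound exist at all?*

This paper answers the question through one explicit quantity $S(r)$, the fastest drift that can be resolved at distance $r$. Suppose that the slope of the function follows a regular profile and that $S(r)$ has a limit $S_\infty\in[0,\infty]$. Then some positive drift speed can be tracked if and only if $S_\infty>0$. For nondecreasing profiles and a drift speed $\delta$ that is small relative to the sensor speed, the optimal error has the order $\max\{\delta,S^{-1}(\delta)\}$. We know of no earlier necessary and sufficient condition of this kind.

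Several tools are borrowed. The gradient estimate is the spherical one of [15]. Zooming out when the signal is lost comes from quantized control [16]. Varying the center and the width of a smoothing kernel together was used for star-convex functions in [17]. The moment argument is in the spirit of [19]. The noise in the lower bounds is a bounded version of the multiscale random walk of [18], built from the cosine density of least Fisher information [20].

Section II states the problem, Section III describes the algorithm, and Section IV gives the bounds. Section V applies them, and Section VI concludes. The proofs are in the Appendix.

## II. Tracking Problem and Assumptions

Let $d\ge2$. At the instants $t=0,1,\ldots$ a sensor located at $\mathbf x_t\in\mathbb R^d$ observes

$$y_t=f_t(\mathbf x_t)+v_t,\qquad \mathbf x_0=0,\qquad \|\mathbf x_{t+1}-\mathbf x_t\|\le V. \tag{1}$$

The speed limit $V\in(0,\infty]$ may be infinite. A *tracker* is a possibly randomized rule that uses $y_0,\ldots,y_t$ to choose $\mathbf x_{t+1}$ and an estimate $\widehat\theta_t$ of the minimum point $\theta_t$ of $f_t$.

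Fix $\sigma,\delta>0$, $\kappa\ge2$, $q\ge1$, and $\tau\in\{1,2,\ldots,\infty\}$. A *profile* is a function $g:(0,\infty)\to(0,\infty)$ that is bounded near zero and satisfies

$$k^{-q}\le g(kr)/g(r)\le k^{q}\qquad\text{for all } r>0,\ k\ge1. \tag{2}$$

We make the following assumptions.

1) The noise satisfies $|v_t-v_{t'}|\le\sigma$ whenever $|t-t'|\le\tau$.

2) The drift satisfies $\|\theta_t-\theta_{t-1}\|\le\delta$. The norm $\|\theta_0\|$ is bounded by a nonrandom constant, which the tracker need not know.

3) Each $f_t$ is continuous, and continuously differentiable away from $\theta_t$. For $r=\|\mathbf x-\theta_t\|>0$,
$$\langle\mathbf x-\theta_t,\nabla f_t(\mathbf x)\rangle\ge rg(r),\qquad\|\nabla f_t(\mathbf x)\|\le\kappa g(r).$$

4) If $r=\|\mathbf x-\theta_t\|\ge2\delta$, then $|f_t(\mathbf x)-f_{t-1}(\mathbf x)|\le2^q\kappa\delta g(r)$.

5) The triple $(f_t,\theta_t,v_t)$ is determined by the positions $\mathbf x_{t'}$, $t'\le t-\tau$, and by a random element independent of the tracker's randomization.

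Thus $\tau$ is the horizon over which the disturbances can neither wander far nor react to the sensor. The case $\tau=\infty$ covers any unknown bounded sequence $|v_t|\le\sigma/2$. The case $\tau=1$ covers noise with bounded successive differences, as in [7], chosen by an opponent who sees the whole past. Convexity is not assumed. For a translated function $f_t(\mathbf x)=f(\mathbf x-\theta_t)$, Assumption 4 follows from Assumptions 2 and 3.

*Examples:*

1) For nonrandom functions, the strong monotonicity and Lipschitz conditions of [7], with constants $\mu$ and $M$, give Assumption 3 with $g(r)=\mu r$ and $\kappa=\max\{2,M/\mu\}$.

2) Let $g(r)=Ar$ for $r\le1$ and $g(r)=Ar^{\alpha-1}$ for $r\ge1$. Then $f_t$ grows like $r^\alpha$ if $\alpha>0$ and like $\log r$ if $\alpha=0$. If $\alpha<0$, it is bounded and approaches its limit at the rate $r^\alpha$.

## III. Test Perturbation and Estimation Algorithm

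The algorithm keeps an estimate $\widehat\theta$ and a search radius $\beta$. Put

$$\varepsilon=\frac1{1000\kappa},\quad\lambda=\frac{\varepsilon}{24\kappa},\quad\gamma=\frac\lambda{200},\quad\eta=\frac{\gamma\lambda}{100},\quad H=\frac{16\kappa}{\varepsilon}.$$

Let $K=C_0d^2$, where $C_0=C_0(\kappa,q)$ is sufficiently large. We have not optimized these constants. Start at $t_0=0$ with $\widehat\theta=0$ and $\beta=K\delta$. Round $n$ begins at the instant $t_n$ and uses

$$D=\lfloor\eta\beta/\delta\rfloor,\quad b=\min\{\eta\beta,V\tau\},\quad m=\max\{1,\lceil b/V\rceil\},\quad N=\Big\lfloor\frac D{4m}\Big\rfloor,\quad\nu=\frac{d\sigma}{b\sqrt N}.$$

*Algorithm:*

1) *Base point.* Draw $\mathbf u$ uniformly from the unit ball and move straight to $\mathbf z=\widehat\theta+\beta\mathbf u$.

2) *Test perturbations.* Repeat the following cycle for $k=1,\ldots,N$. Read $y_k^0$ at $\mathbf z$ and draw $\Delta_k$ uniformly from the unit sphere. Move to $\mathbf z+b\Delta_k$ in $m$ steps, read $y_k^+$, and return in $m$ steps. After the last cycle, wait until $t_{n+1}=t_n+D$.

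3) *Quasigradient.* Compute
$$\widehat G=\frac d{bN}\sum_{k=1}^N\Delta_k(y_k^+-y_k^0).$$

4) *Update.* If $\|\widehat G\|\ge H\nu$, put $\mathbf w=\widehat G/\|\widehat G\|$ and set simultaneously
$$\widehat\theta\leftarrow\widehat\theta-\gamma\beta\mathbf w,\qquad\beta\leftarrow\max\{K\delta,\ \beta-\gamma\beta\langle\mathbf u,\mathbf w\rangle\}. \tag{3}$$
Otherwise keep $\widehat\theta$ and set $\beta\leftarrow(1+\gamma)\beta$.

The reported estimate is the current $\widehat\theta$. Formula (3) is a normalized gradient step for $f_t(\widehat\theta+\beta\mathbf u)$ in both variables $(\widehat\theta,\beta)$. The profile $g$ is not used.

The radius has to vary. Suppose that $f_t=f(\cdot-\theta_t)$ with $\nabla f\to0$ at infinity, and that there is no noise. The steps of SPSA with constant parameters then tend to zero with the distance to $\theta_t$. A minimum that starts far enough away and moves straight outward is never caught.

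## IV. Upper and Lower Bounds of Residuals

*Definition:* The *optimal residual* and the *critical drift speed* are

$$L(\delta)=\inf\ \sup\ \limsup_{t\to\infty}\sqrt{E\|\widehat\theta_t-\theta_t\|^2},\qquad\delta_c=\sup\big(\{0\}\cup\{\delta>0:L(\delta)<\infty\}\big).$$

The infimum is over trackers, and the supremum is over all functions and disturbances satisfying Assumptions 1–5. Clearly $L$ is nondecreasing.

Denote

$$S(r)=\frac{r\,g(r)^2}{\sigma^2}\,\min\{r^2,\ Vr,\ V^2\tau\}. \tag{4}$$

To interpret (4), consider comparing two points at distance $b=\min\{r,V\tau\}$. A comparison takes $\max\{1,b/V\}$ steps, and about $\sigma^2/(bg(r))^2$ comparisons reveal the slope. Then $S(r)$ is $r$ divided by the total time.

*Theorem 1:* There is $C=C(\kappa,q)$ with the following property. **If** Assumptions 1–5 hold, $\min\{V,R\}\ge Cd^2\delta$, and
$$S(r)\ge Cd^2\delta\qquad\text{for all } r\ge R,$$
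**then** the algorithm of Section III satisfies
$$\limsup_{t\to\infty}E\big(\|\widehat\theta_t-\theta_t\|^2+\|\mathbf x_t-\theta_t\|^2\big)\le C^2R^2 .$$

The converse holds for each function separately. Let $f$ be continuous on $\mathbb R^d$ and continuously differentiable outside some ball. Define $S_f$ by (4), with $g(r)$ replaced by $\max_{\|\mathbf x\|=r}\|\nabla f(\mathbf x)\|$.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. **If** $\delta\le V$ and $\limsup_{r\to\infty}S_f(r)\le c\delta$, **then** there are a random drift and a random noise that satisfy Assumptions 1 and 2, do not react to the sensor, and defeat every tracker for $f_t=f(\cdot-\theta_t)$, including one that knows $f$. More precisely:

a) $\limsup_{t\to\infty}E\|\widehat\theta_t-\theta_t\|^2=\infty$.

b) If also $S_f(r)=O(r^{-\omega})$ for some $\omega>0$, then $P\{\|\widehat\theta_t-\theta_t\|\ge\delta t/2000\}\ge1/2$ for all $t$.

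c) If $\tau=\infty$ and $\sup f-\inf f\le\sigma/4$, then one can take $\theta_0=0$. Part a) still holds, and part b) holds for all large $t$ with a positive constant in place of $1/2$.

*Corollary 1:* **If** $S(r)\to S_\infty\in[0,\infty]$ as $r\to\infty$, **then**
$$\delta_c>0\iff S_\infty>0 .$$
Moreover, $\delta_c\ge\min\{V,S_\infty\}/(Cd^2)$, and $\delta_c\le S_\infty/c$ whenever $S_\infty\le cV$.

The function $S$ also determines the size of the residual.

*Theorem 3:* We always have $L(\delta)\ge\delta/\sqrt2$. There is also $c'=c'(q)>0$ such that, **if** $\delta\le V$, $S(R)\le c'\delta$, and $g(r)\le g(R)$ for all $r\le R$, **then** $L(\delta)\ge c'R$.

*Corollary 2:* **If** $g$ is nondecreasing and $V\ge Cd^2\delta$, **then**
$$L(\delta)\asymp\max\{\delta,\ S^{-1}(\delta)\},$$
with constants depending only on $d,\kappa,q$. The algorithm of Section III attains this order.

Under white noise, the speed limit does not enter the sufficient condition on the profile.

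*Theorem 4:* Let $\tau=\infty$, and replace Assumption 1 by the following: the $v_t$ are independent and centered, have variance at most $\sigma^2$, and are independent of the functions and of the tracker's randomization. **Then** Theorem 1 holds for a variant of the algorithm, with $r^3g(r)^2/\sigma^2$ in place of $S(r)$.

All proofs are given in the Appendix.

*Remarks:* Theorem 1 allows unknown, changing functions and an opponent who reacts with delay $\tau$. Theorem 2 uses one known function and no reaction at all. The criterion is therefore the same for both models.

In Theorem 2 the noise level may be arbitrarily small, because the initial position is unknown. Part c) shows that an exact initial fix does not help once the noise can mask the well.

## V. Applications

### A. Power-Law Wells

For Example 2, formula (4) gives three cases.

| Sensor | Noise | $S(r)$ for large $r$ | Critical exponent $\alpha_c$ |
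|---|---|---|---|
| $V=\infty$ | any $\tau$ | $A^2r^{2\alpha+1}/\sigma^2$ | $-1/2$ |
| $V<\infty$ | $\tau=\infty$ | $A^2Vr^{2\alpha}/\sigma^2$ | $0$ |
| $V<\infty$ | $\tau<\infty$ | $A^2V^2\tau r^{2\alpha-1}/\sigma^2$ | $1/2$ |

If $\alpha>\alpha_c$, every drift with $\delta\le V/(Cd^2)$ can be tracked at any noise level. If $\alpha<\alpha_c$, then $L(\delta)=\infty$ for every $\delta>0$, and the error can be forced to grow linearly in time with probability at least $1/2$.

At $\alpha=\alpha_c$ the drift speed decides. For example, a vehicle in a logarithmic well under bounded noise has $\delta_c\asymp VA^2/\sigma^2$, provided that $A^2\le c\sigma^2$.

### B. UAV Soaring

Let $-f$ be the vertical air velocity in a thermal with a smooth Gaussian or compactly supported shape. Then $S_f$ decays faster than any power. By Theorem 2, no tracker has a finite asymptotic residual, whatever the positive values of $\delta$, $\sigma$ and $V$.

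If $\sigma$ is at least four times the range of $f$, this remains true for a UAV that starts at the center and knows that it does. In this model, guarantees for such a thermal must be limited in time or rest on further assumptions. A sufficiently low noise level together with a good initial fix is one possibility that Theorem 2 does not exclude.

Now take Example 2 with $-1/2<\alpha<0$ and $V<\infty$. By Theorem 4, a vehicle tracks every drift with $\delta\le V/(Cd^2)$ under white noise of any variance. By Theorem 2, it tracks no positive drift speed under unknown but bounded noise of any positive level. Hence, for a moving sensor, randomization cannot make arbitrary noise as harmless as white noise.

### C. Strongly Convex Functionals

For $g(r)=\mu r$ and $V\ge Cd^2\delta$, Corollary 2 gives

$$L(\delta)\asymp\max\left\{\delta,\ \Big(\frac{\sigma^2\delta}{\mu^2}\Big)^{1/5},\ \Big(\frac{\sigma^2\delta}{\mu^2V}\Big)^{1/4},\ \Big(\frac{\sigma^2\delta}{\mu^2V^2\tau}\Big)^{1/3}\right\}.$$

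The exponent $1/5$ is the one expected from the stationary rate in [3]. The last two terms are the cost of carrying the sensor between the points being compared.

## VI. Conclusion

Quadratic growth is far from necessary for tracking under arbitrary noise. Among power laws in dimension $d\ge2$, the exact threshold is $r^{-1/2}$, $\log r$, or $r^{1/2}$, depending on the sensor and the noise. One algorithm, which does not know the profile, reaches all three thresholds.

Our necessary and sufficient bounds on the drift speed differ by a factor of order $C(\kappa,q)d^2$. We do not treat $d=1$, and Corollary 1 does not cover profiles for which $S$ has no limit.

## Appendix

Below, $C$ denotes a constant that may change from line to line. It depends on $\kappa,q$ in Part A, is absolute in Parts B and C, and depends on $q$ in Part D.

### A. Upper Bounds

We choose $C_0$ first, and then take the constant of Theorem 1 large enough. In particular, $V,R\ge K\delta$.

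Since $\beta\ge K\delta$, we have $D\ge\eta\beta/(2\delta)$ and $m\le1+\eta\beta/V\le2\beta/(K\delta)$. Consecutive base points are at most $3\beta$ apart. Step 1 therefore takes at most $1+3\beta/V\le4\beta/(K\delta)\le D/2$ instants. The cycles take $2mN\le D/2$ instants, so the round is feasible. Also,

$$m\le\tau,\qquad\delta m\le2b,\qquad N\ge\frac{\eta\beta}{16\delta m}\ge\frac{\eta K}{32}. \tag{5}$$

We have $m\le2\max\{1,b/V\}$ and $b\min\{b,V\}\ge\eta^2\min\{\beta^2,V\beta,V^2\tau\}$. With (5), this gives

$$\nu^2\le32\eta^{-3}d^2\delta\,g(\beta)^2/S(\beta). \tag{6}$$

Let $\mathcal F_n$ be generated by the random element of Assumption 5 and by the tracker's draws before round $n$. Within round $n$, write $\theta=\theta_{t_n}$ and $\rho=\|\mathbf z-\theta\|$.

*Lemma 1:* With probability at least $1-2\varepsilon^2$, conditionally on $\mathcal F_n$, we have $\rho\ge\varepsilon\beta$ and both of the following:

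i) if $\|\widehat G\|\ge H\nu$, then $\langle\mathbf w,\mathbf z-\theta\rangle\ge\rho/(2\kappa)$;

ii) if $\|\widehat G\|<H\nu$, then $g(\rho)\le2^{q+1}H\nu$.

*Proof:* The probability that $\rho<\varepsilon\beta$ is at most $\varepsilon^d\le\varepsilon^2$. Fix $\mathbf u$ with $\rho\ge\varepsilon\beta$, and put $\mathbf e=(\mathbf z-\theta)/\rho$.

For $\|\mathbf x-\mathbf z\|\le b$ and any $t$ in the round,
$$\|(\mathbf x-\theta_t)-(\mathbf z-\theta)\|\le2\eta\beta\le\rho/(8\kappa).$$
Hence $r=\|\mathbf x-\theta_t\|$ lies in $[\rho/2,2\rho]$, and the direction of $\mathbf x-\theta_t$ is within $1/(4\kappa)$ of $\mathbf e$. Assumption 3 gives $\langle\nabla f_t(\mathbf x),\mathbf e\rangle\ge3g(r)/4$. Thus $G=\nabla f_t(\mathbf x)$ satisfies

$$\langle G,\mathbf e\rangle\ge\frac3{4\kappa}\|G\|,\qquad\langle G,\mathbf e\rangle\ge\frac34\,2^{-q}g(\rho). \tag{7}$$

Both inequalities are preserved by averaging.

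Suppose that $y_k^0$ is read at the instant $t$. Since $m\le\tau$, Assumption 5 shows that $f_{t+m}$ and $v_{t+m}$ are determined before $\Delta_k$ is drawn. By the divergence theorem, the conditional mean of $(d/b)\Delta_k(y_k^+-y_k^0)$ is the average of $\nabla f_{t+m}$ over the ball of radius $b$ about $\mathbf z$. The arithmetic mean $\bar G$ of these $N$ conditional means therefore satisfies (7).

Assumptions 1, 3, 4 and (5) give $|y_k^+-y_k^0|\le\sigma+3\cdot4^q\kappa b\,g(\rho)$. Martingale differences are orthogonal, so $\mathcal E=\|\widehat G-\bar G\|$ has root mean square at most
$$\nu+3\cdot4^q\kappa d\,g(\rho)/\sqrt N .$$
Now use Chebyshev's inequality, the second bound in (7), and $N\ge\eta C_0d^2/32$ with $C_0$ large. With probability at least $1-\varepsilon^2$,

$$\mathcal E\le(H\nu+\|\bar G\|)/(16\kappa). \tag{8}$$

If $\|\widehat G\|\ge H\nu$, then (8) gives $\mathcal E\le(2\|\widehat G\|+\mathcal E)/(16\kappa)$, so $\mathcal E\le\|\widehat G\|/(7\kappa)$. By (7),
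$$\langle\widehat G,\mathbf e\rangle\ge\frac3{4\kappa}(\|\widehat G\|-\mathcal E)-\mathcal E\ge\frac{\|\widehat G\|}{2\kappa}.$$
If $\|\widehat G\|<H\nu$, then (8) gives $\|\bar G\|\le17H\nu/15$, and ii) follows from (7). ∎

At the start of round $n$, define
$$Q_n=\sqrt{\|\widehat\theta-\theta_{t_n}\|^2+\beta^2},\qquad W_n=Q_n-\lambda\beta,\qquad\bar R=10R/\lambda .$$
Then $\beta\le Q_n\le2W_n$.

*Lemma 2:* We always have $|W_{n+1}-W_n|\le2\gamma\beta$. If $W_n>\bar R$, then
$$E[W_{n+1}-W_n\mid\mathcal F_n]\le-\lambda\gamma\beta/3 .$$

*Proof:* The pair $(\widehat\theta,\beta)$ moves by at most $\sqrt2\gamma\beta$, and the minimum moves by at most $\eta\beta$. This proves the first claim.

Let $W_n>\bar R$. The maximum in (3) can be active only if $\beta\le2K\delta\le2R$. In that case the updated $\widehat\theta$ is at least $R/\lambda$ away from $\theta$. So $\partial W/\partial\beta=\beta/Q-\lambda\le0$ for radii up to $K\delta$, and taking the maximum does not increase $W$. We may therefore ignore it.

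Along the step, the Hessian of $W$ in $(\widehat\theta,\beta)$ has norm at most $2/\beta$. Hence $W_{n+1}-W_n$ is at most its linear part in the step plus $2\gamma^2\beta+\eta\beta=0.02\lambda\gamma\beta$. We bound the linear part on the event of Lemma 1.

In case i), we have $Q_n\le\rho+2\beta\le3\rho/\varepsilon$. The linear part is
$$-\gamma\beta\,\frac{\langle\mathbf z-\theta,\mathbf w\rangle}{Q_n}+\lambda\gamma\beta\langle\mathbf u,\mathbf w\rangle\le-\frac{\gamma\beta\varepsilon}{6\kappa}+\lambda\gamma\beta=-3\lambda\gamma\beta .$$

In case ii), we claim that $\beta/Q_n\le\lambda/2$. This is clear if $\beta<R$. If $\beta\ge R$, then $S(\beta)\ge Cd^2\delta$, and (6) gives
$$g(\rho)\le2^{q+1}H\nu<(\lambda/4)^qg(\beta).$$
By (2), this excludes $\varepsilon\beta\le\rho\le4\beta/\lambda$. Thus $Q_n\ge\rho-\beta\ge2\beta/\lambda$, as claimed. The linear part is then $\gamma\beta(\beta/Q_n-\lambda)\le-\lambda\gamma\beta/2$.

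Finally, $4\varepsilon^2\le\lambda/10$, so the conditional mean increment is at most
$$-0.48(1-2\varepsilon^2)\lambda\gamma\beta+4\varepsilon^2\gamma\beta\le-\lambda\gamma\beta/3.\qquad∎$$

*Proof of Theorem 1:* Say that an *excursion* begins at the first index $k$ with $W_k>2\bar R$, and ends at the first later index with $W_n\le\bar R$. Define subsequent excursions in the same way. Outside excursions, $W_n\le2\bar R$. An excursion beginning at $k\ge1$ has $W_k\le3\bar R$. Since $|W_{n+1}-W_n|\le4\gamma\delta D/\eta$, the starting times $t_k$ of different excursions are at least $\eta\bar R/(4\gamma\delta)$ apart.

During the excursion that begins at $k$, put $U_n=W_n+\delta(t_n-t_k)$. Its increment $X$ satisfies $E[X\mid\mathcal F_n]\le-\lambda\gamma\beta/4$ and $|X|\le3\gamma\beta\le6\gamma U_n$. Hence
$$E[U_{n+1}^4\mid\mathcal F_n]\le U_n^4-\lambda\gamma\beta U_n^3+7U_n^2\cdot9\gamma^2\beta^2\le U_n^4-\gamma\beta U_n^3(\lambda-126\gamma)\le U_n^4 .$$

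Fix $t$, and let $n(t)$ be the round in progress at time $t$. It is a bounded stopping time, because the length of a round is known at its start. Let $I_k$ be the event that an excursion began at $k$ and is still in progress at $n(t)$. On $I_k$,
$$\bar R+\delta(t-t_k)\le W_{n(t)}+\delta(t-t_k)\le2U_{n(t)} .$$
By optional stopping, on the event that an excursion begins at $k$ with $t_k\le t$,
$$E[W_{n(t)}^2\mathbf 1_{I_k}\mid\mathcal F_k]\le\frac{16W_k^4}{(\bar R+\delta(t-t_k))^2}.$$

The term $k=0$ tends to zero as $t\to\infty$. By the spacing of the starting times, the other terms sum to at most $C\bar R^2$ on every sample path. Thus $\limsup_tEW_{n(t)}^2\le CR^2$. It remains to note that $\|\widehat\theta_t-\theta_t\|\le3W_{n(t)}$ and $\|\mathbf x_t-\widehat\theta_t\|\le2\beta\le4W_{n(t)}$. ∎

*Proof of Theorem 4:* In each cycle, replace $y_k^0$ and $y_k^+$ by averages of $m$ consecutive readings at the respective points. A cycle now takes at most $4m$ instants. Put
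$$N=\lfloor D/(8m)\rfloor,\qquad\nu=\frac{d\sigma}{b}\sqrt{\frac2{mN}} .$$
Let the filtration contain all the functions, but only the past noise.

The conditional means are still averages of gradients satisfying (7). The difference $y_k^+-y_k^0$ consists of noise with root mean square at most $\sigma\sqrt{2/m}$ and a term bounded by $Cb\,g(\rho)$. So Lemma 1 holds.

Since $b=\eta\beta$ and $mN\ge\eta\beta/(32\delta)$, we have $\nu^2\le Cd^2\sigma^2\delta/\beta^3$. This is (6), up to its constant, with $\beta^3g(\beta)^2/\sigma^2$ in place of $S(\beta)$. The rest of the proof is unchanged. ∎

### B. The Noise Used in the Lower Bounds

Let $p_a(z)=a^{-1}\cos^2(\pi z/(2a))$ on $[-a,a]$, and $p_a=0$ elsewhere. Since $\int\big((\sqrt{p_a})'\big)^2=\pi^2/(4a^2)$,

$$\int\Big(\sqrt{p_a(z-s)}-\sqrt{p_a(z)}\Big)^2dz\le3\min\{1,s^2/a^2\}. \tag{9}$$

Cut time into blocks whose lengths $m$ are powers of two. (In Parts B–D, $m$ denotes a block length.) The first instant of a block is its *root*. An instant $t$ at offset $i\ge1$ from the root has a *gap* $\ell$, the largest power of two dividing $i$, and a *parent* $t^-=t-\ell$. Roots are assigned the gap $\ell=m$. A block has at most $m/\ell$ instants with gap $\ell$.

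Take independent variables $\xi_t$ with densities $p_{a_t}$, where
$$a_t=\frac\sigma{100}\,(\ell/m)^{1/8}.$$
For an instant with a parent, put $v_t=v_{t^-}+\xi_t$. Gaps strictly increase along ancestors within a block, so $v_t$ differs from the noise at its root by at most $\sigma/8$. We use two kinds of roots.

- *Free roots* have no parent, and $v_t=\xi_t$. Then $|v_t|\le\sigma/4$ for all $t$, so Assumption 1 holds for every $\tau$.
- *Chained roots* are used with a constant block length $m\ge\tau$. They have the parent $t^-=t-m$, and $v_t=v_{t^-}+\xi_t$. Instants at most $\tau$ apart lie in the same or adjacent blocks, so Assumption 1 holds. We set $v_0=-f_0(0)$; then $y_0=0$, and this observation is omitted.

Put $\zeta_t=y_t$ at free roots and $\zeta_t=y_t-y_{t^-}$ elsewhere. The sequences $(\zeta_t)$ and $(y_t)$ determine each other causally. We have $\zeta_t=s_t+\xi_t$, where
$$s_t=f_t(\mathbf x_t)\quad\text{at free roots},\qquad s_t=f_t(\mathbf x_t)-f_{t^-}(\mathbf x_{t^-})\quad\text{elsewhere}.$$

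Include the tracker's randomization and the whole drift in the initial σ-algebra. Then $s_t$ is predictable. Let $P_0$ be a reference law with the same initial distribution, under which $\zeta_t$ has conditional density $p_{a_t}(\cdot-s_t^0)$ for some predictable $s_t^0$. Denote
$$\Lambda_t=\frac{p_{a_t}(\zeta_t-s_t)}{p_{a_t}(\zeta_t-s_t^0)},\qquad h_t=\min\Big\{1,\frac{(s_t-s_t^0)^2}{a_t^2}\Big\}.$$
For any event $B$ determined by time $T$,

$$P(B)\ge E_0\Big[\mathbf 1_B\prod_{t\le T}\Lambda_t\Big]. \tag{10}$$

*Lemma 3:* Over any finite time interval,
$$P_0\Big\{\prod\Lambda_t<0.9\Big\}\le CE_0\sum h_t .$$
The same holds conditionally on any σ-algebra contained in the past of the interval.

*Proof:* Put $w_t=\sqrt{\Lambda_t}-1$, and let $J_t$ be the integral in (9) with $a=a_t$ and $s=s_t-s_t^0$. Then $J_t\le3h_t$. Given the past, $w_t$ has mean $-J_t/2$ and second moment at most $J_t$.

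By the Markov and Chebyshev inequalities, each of
$$\sum w_t^2,\qquad\sum J_t,\qquad\Big|\sum(w_t+J_t/2)\Big|$$
exceeds $0.01$ with probability at most $CE_0\sum h_t$. If none of them does, then $|w_t|\le0.1$ for every $t$, and
$$\sum\log\Lambda_t\ge2\sum(w_t-w_t^2)\ge-0.05>\log0.9.\qquad∎$$

### C. Proof of Theorem 2

*The drift.* Let $\mathbf u_0,\mathbf u_1,\ldots$ be independent and uniform in the unit ball. Take a large power of two $T_0$, and put $T_k=2^kT_0$ and $R_k=\delta T_k$. Start from $\theta_0=R_0\mathbf u_0$. Stage $k=1,2,\ldots$ lasts $T_k$ instants, during which the minimum moves with velocity $\delta\mathbf u_k$. In stage $k$ we have $\|\theta_t\|\le2R_k$ and $\delta t\le2R_k$.

*The noise and the reference law.* There are three cases.

- *Case I: $V=\infty$.* Use $m=1$ and free roots.
- *Case II: $V<\infty$, $\tau=\infty$.* Use free roots. In stage $k$, let $m$ be the largest power of two not exceeding $R_k/V$.
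- *Case III: $V,\tau<\infty$.* Use chained roots, with $\tau\le m<2\tau$.

Since $\delta\le V$ and $T_0$ is large, each stage consists of whole blocks.

At instants with a parent, put $s_t^0=0$. At free roots, put $s_t^0=f_\infty$ in Case I, where $f_\infty$ is the limit of $f$ at infinity (see below). In Case II put $s_t^0=f\big((\|\mathbf x_t\|+4R_k)\mathbf e_1\big)$, with $\mathbf e_1$ a fixed unit vector. Under $P_0$, the tracker's entire record is independent of $(\mathbf u_k)$.

*Bounds on $f$.* Put $r_k=R_k^{1/4}$ and $\Sigma_k=\sup_{r\ge r_k}S_f(r)$. For large $T_0$ and $\|\mathbf x\|\ge r_k$, formula (4) gives $\|\nabla f(\mathbf x)\|\le A\|\mathbf x\|^{\alpha-1}$. In the three cases, respectively,
$$(\alpha,A^2)=\Big(-\frac12,\ \sigma^2\Sigma_k\Big),\quad\Big(0,\ \frac{\sigma^2\Sigma_k}V\Big),\quad\Big(\frac12,\ \frac{\sigma^2\Sigma_k}{V^2\tau}\Big).$$

Let $\varrho=\min\{\|\mathbf x\|,\|\mathbf x'\|\}\ge r_k$. Since $d\ge2$, we can join $\mathbf x$ and $\mathbf x'$ by a radial segment and an arc of radius $\varrho$. The arc has length at most $\pi\min\{\varrho,\|\mathbf x-\mathbf x'\|\}$. Integration along such paths shows that $f_\infty$ exists in Case I, and gives

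$$\begin{aligned}
\text{I:}\quad&|f(\mathbf x)-f_\infty|\le2A\|\mathbf x\|^{-1/2};\\
\text{II:}\quad&|f(\mathbf x)-f(\mathbf x')|\le CA\min\Big\{\big(\|\mathbf x-\mathbf x'\|/\varrho\big)^{3/4},\ 1+\big|\log(\|\mathbf x\|/\|\mathbf x'\|)\big|\Big\};\\
\text{III:}\quad&|f(\mathbf x)-f(\mathbf x')|\le CA\|\mathbf x-\mathbf x'\|\varrho^{-1/2}.
\end{aligned}\tag{11}$$

*Information in one stage.* Fix the record and all the $\mathbf u_i$ except $\mathbf u_{k-1}$. Write $E'$ and $P'$ for averaging over $\mathbf u_{k-1}$. We show that

$$E'\sum_{t\in\text{stage }k}h_t\le\frac{C\Sigma_k}\delta+\frac C{\delta\sqrt{R_k}}. \tag{12}$$

If $t$ is in stage $k$, or is the parent of such an instant, then $\mathbf x_t-\theta_t$ is uniform in a ball of radius at least $R_k/4$. Therefore $X_t=\|\mathbf x_t-\theta_t\|$ satisfies

$$P'\{X_t<r\}\le(4r/R_k)^2,\qquad E'X_t^{-p}\le CR_k^{-p}\quad(0<p\le3/2). \tag{13}$$

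When $X_t<r_k$ or $X_{t^-}<r_k$, use $h_t\le1$. These terms contribute at most $2T_k(4r_k/R_k)^2=32/(\delta\sqrt{R_k})$. For the remaining terms, use (11) and (13). In Cases II and III, the vectors $\mathbf x_t-\theta_t$ and $\mathbf x_{t^-}-\theta_{t^-}$ differ by at most $2V\ell$.

In Case I, the contribution is at most $CT_kA^2/(\sigma^2R_k)=C\Sigma_k/\delta$.

In Case II, we have $Vm\le R_k$. An instant with a parent and gap $\ell$ contributes at most $C(A/\sigma)^2(\ell/m)^{3/2-1/4}$. The sum over a block is at most
$$C(A/\sigma)^2\sum_\ell(\ell/m)^{1/4}\le C(A/\sigma)^2 .$$
At a root, $X_t\le\|\mathbf x_t\|+4R_k\le X_t+6R_k$. Hence $|s_t-s_t^0|\le CA\big(1+\sqrt{R_k/X_t}\big)$, and the root also contributes at most $C(A/\sigma)^2$. There are at most $2V/\delta$ blocks, so the total is at most $C\Sigma_k/\delta$.

In Case III, an instant with gap $\ell$ contributes at most $CA^2V^2\ell^2(m/\ell)^{1/4}/(\sigma^2R_k)$. A block therefore contributes at most $CA^2V^2m^2/(\sigma^2R_k)$. There are $T_k/m$ blocks and $m<2\tau$, so the total is again at most $C\Sigma_k/\delta$. This proves (12).

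For every $t$ in stage $k$, we also have

$$P'\{\|\widehat\theta_t-\theta_t\|<R_k/1000\}\le(2/1000)^2. \tag{14}$$

*Part a).* Let $\mathcal G_k$ be generated by the tracker's randomization, the observations through stage $k$, and $\mathbf u_0,\ldots,\mathbf u_k$. Let $\mathcal G_{-1}$ be trivial. Define $B_k\in\mathcal G_k$ as the event that both of the following hold:

- the product of the $\Lambda_t$ over stage $k$ is at least $0.9$;
- the error at the last instant of stage $k$ is at least $R_k/1000$.

Choose $c$ small and then $T_0$ large, so that $\Sigma_k\le2c\delta$ for all $k$ and the last term of (12) is small. Lemma 3, (12) and (14) give
$$P_0(B_k^c\mid\mathcal G_{k-2})\le10^{-4}.$$

Put $B_k'=\{P_0(B_{k+1}^c\mid\mathcal G_k)\le10^{-2}\}\in\mathcal G_k$. Markov's inequality gives $P_0\big((B_k')^c\mid\mathcal G_{k-1}\big)\le10^{-2}$. Therefore $P_0(B_0')\ge0.99$, and on $B_{k-1}'$ we have
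$$P_0(B_k\cap B_k'\mid\mathcal G_{k-1})\ge0.98 .$$
By induction, $P_0(B_1\cap\cdots\cap B_k)\ge0.98^{k+1}$. By (10), at the last instant of stage $k$,
$$E\|\widehat\theta_t-\theta_t\|^2\ge10^{-6}R_0^2\,4^k\,0.9^k\,0.98^{k+1}\to\infty .$$

*Part b).* The right side of (12) is now summable in $k$, and its sum tends to zero as $T_0\to\infty$. Apply Lemma 3 to the whole interval up to $t$. For large $T_0$, the product of the $\Lambda_t$ is at least $0.9$ with $P_0$-probability at least $3/4$. By (10) and (14), the error is at least $R_k/1000\ge\delta t/2000$ with probability at least $0.9\cdot0.74>1/2$.

*Part c).* Add a stage 0 of $T_0$ instants, in which the minimum moves from $0$ to $R_0\mathbf u_0$. During it, let the noise be independent and uniform on $[-\sigma/2,\sigma/2]$. Later roots are free, so Assumption 1 holds.

Under $P_0$, let the observations of stage 0 be independent and uniform on the interval of length $\sigma/2$ centered at $(\sup f+\inf f)/2$. Each of their likelihood ratios equals $1/2$. The preceding arguments then apply, with the final probabilities multiplied by $2^{-T_0}$. ∎

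*Proof of Corollary 1:* The lower bound on $\delta_c$ follows from Theorem 1. Let $F(r)=\int_0^rg$. The translates of $f(\mathbf x)=F(\|\mathbf x\|)$ satisfy Assumptions 3 and 4, and $S_f=S$. Theorem 2 and the monotonicity of $L$ give the other claims. ∎

### D. Proof of Theorem 3

First take $v_t=0$, $f_t(\mathbf x)=F(\|\mathbf x-\theta_t\|)$, and independent increments of $\theta_t$ uniform on the sphere of radius $\delta$. Even if $\theta_{t-1}$ is revealed, $y_t$ depends on the new increment only through its projection on one line. The orthogonal component is conditionally symmetric and has mean square $(1-1/d)\delta^2$. Thus $L(\delta)\ge\delta/\sqrt2$.

For the second claim, let $\varepsilon_1=\varepsilon_1(q)$ be small. We may assume $\varepsilon_1R\ge\delta$, since otherwise the first claim suffices. Choose a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$. For $\|\theta\|\le\varepsilon_1R$, put
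$$f^\theta(\mathbf x)=\tfrac32F\big(\|\mathbf x-\chi(\|\mathbf x\|/R)\theta\|\big).$$

For $\|\mathbf x\|\le R$, this equals $\frac32F(\|\mathbf x-\theta\|)$. Elsewhere, the vector inside the norm differs from $\mathbf x-\theta$ by at most $2\varepsilon_1\|\mathbf x-\theta\|$, and its Jacobian differs from the identity by at most $2\varepsilon_1$. By (2), for small $\varepsilon_1$, Assumption 3 holds with $\kappa=2$, and $\|\nabla_\theta f^\theta(\mathbf x)\|\le2g(\|\mathbf x-\theta\|)$. The latter bound gives Assumption 4.

Let $T$ be an integer with $\varepsilon_1R/2\le\delta T\le\varepsilon_1R$. In successive episodes of $2T$ steps, the minimum moves at speed $\delta$ from $0$ to $\pm\delta T\mathbf e_1$ and back. The signs are independent and fair, and $f_t=f^{\theta_t}$.

Put $b=\min\{R,V\tau\}$. If $R\le V\tau$, use free roots with $m\le\max\{1,R/V\}<2m$. Otherwise use chained roots with $\tau\le m<2\tau$. In both cases $m$ is within a factor of two of $\max\{1,b/V\}$, and $m\le CT$.

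Fix an episode and all earlier signs. Let $\varphi_t$ be the difference between the functions corresponding to the two signs of this episode, with $\varphi_t=0$ before it. This difference vanishes for $\|\mathbf x\|\ge2R$, and $g\le3^qg(R)$ on $(0,3R]$. So $\varphi_t$ is bounded by $CRg(R)$, is $Cg(R)$-Lipschitz, and changes by at most $C\delta g(R)$ per step.

Consequently, at an instant with gap $\ell$, the two values of $s_t$ differ by at most $Cg(R)\,b\ell/m$. This includes free roots, where $\ell=m$ and $b=R$. An episode contains at most $CT/\ell$ instants with gap $\ell$. Therefore
$$\sum h_t\le C\sum_\ell\frac T\ell\Big(\frac{g(R)b}\sigma\Big)^2\Big(\frac\ell m\Big)^{7/4}\le C\,\frac Tm\Big(\frac{g(R)b}\sigma\Big)^2\le\frac{CS(R)}\delta .$$

Apply Lemma 3 with the law for the minus sign as the reference. For small $c'$, the likelihood ratio at the middle of the episode is at least $0.9$ with reference probability at least $1/2$. The two laws of the record thus have common mass at least $0.45$. Since the two minimum points are $2\delta T$ apart, the mean square error at that instant is at least $0.45\,\delta^2T^2$. This holds in every episode, so $L(\delta)\ge c'R$ after decreasing $c'$ if necessary. ∎

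*Proof of Corollary 2:* If $g$ is nondecreasing, then $S$ increases continuously from $0$ to $\infty$, and $S(kr)\ge kS(r)$ for $k\ge1$. Apply Theorem 1 with $R=Cd^2\max\{\delta,S^{-1}(\delta)\}$, and Theorem 3 with $R=c'S^{-1}(\delta)$, where we may assume $c'\le1$. ∎
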